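\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\newcommand{\fs}{{\bf s}}
\newcommand{\ft}{{\bf t}}

\begin{document}
\title{Maximal Information Propagation on Trees:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Maximal Information Propagation on Trees}
\institute{}
\maketitle

\begin{abstract}
In the free market with lotteries of Chen and Li, each player chooses how much of a reward to keep before passing information on. Their main theorem concerns $f$ complete $d$-ary trees. It says that full propagation is a Nash equilibrium, resists connected coalitions, survives every order of elimination of dominated strategies, and is the only survivor of some order. We derive these properties from one elementary lemma. The first three hold for all $f,d\ge3$. The fourth holds throughout the claimed range $f>d\ge3$, except when $d=3$, $f=4$ and the reward is at least five times the minimum charge. In that case the same lemma shows that it is false.

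\keywords{Information propagation \and Nash equilibrium \and Dominated strategies.}
\end{abstract}

\section{Introduction}

A sender who wants a message to spread, such as a transaction in a blockchain, can promise a prize to a random person among those who hear it. However, everyone who forwards the message then creates competitors for herself. Chen and Li \cite{CL} address this by letting each player withhold part of the prize, at least a fixed minimum charge, which she collects if the winner was reached through her. They study \emph{full propagation}, in which everybody informs all her friends at the minimum charge.

A toy calculation shows why this can be in a player's interest. Let the minimum charge be $1$, and consider a player who holds a reward $x\ge2$. If she leaves $0$ to a friend, she adds one lottery ticket, worth $x$ to her if it wins. If she leaves $1$ and the friend informs $d$ more people, she adds $d+1$ tickets worth $x-1$ each. The second choice thus brings $d$ extra tickets and an extra value of $x-1-1/d$ per extra ticket. Her utility is the average value to her of all tickets, and those of outsiders are worth nothing. So once there are enough outsiders, the second choice is better. The proof in this paper extends this observation to every depth:
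\begin{quote}
\emph{against enough outsiders it pays to fund $k$ levels of a branch, and a number of outsiders that suffices does not depend on the player's reward or on her other branches.}
\end{quote}

\subsection{Our Contribution}

We give a short, self-contained proof of Main Result~1 of \cite{CL}, that is, of their Theorems~1 and~2, and correct it in the one case where it fails. The players form $f$ complete $d$-ary trees, and the sender's reward is $H$ times the minimum charge, for an integer $H>1$.

\medskip
\noindent\textbf{Main Result 1.} (Theorems \ref{thm:coalition} and \ref{thm:elimination}) {\em For $f,d\ge3$, full propagation informs the largest possible set of players, and:
\begin{enumerate}
\item It is a Nash equilibrium;
\item A deviation of a connected coalition that changes the outcome strictly hurts one of its members;
\item It survives every order of elimination of dominated strategies;
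\item If $(d-2)(f-2)\ge3$, or if $(d,f)=(3,4)$ and $H\le4$, then some order of elimination leaves no other strategy.
\end{enumerate}}

Chen and Li state properties 1 and 2 for $f\ge d\ge3$, and properties 3 and 4 for $f>d\ge3$. The only case of their statement missing above is property~4 for $(d,f)=(3,4)$ and $H\ge5$. There it is false.

\medskip
\noindent\textbf{Main Result 2.} (Theorem \ref{thm:exception}) {\em For $(d,f)=(3,4)$ and $H\ge5$, a second Nash equilibrium, which informs fewer players, survives every order of elimination.}
\medskip

The proof in \cite{CL} has three lemmas. They show separately that a player wants to inform every child, that she wants her descendants to propagate, and that she wants to deepen her branches one level at a time. The last two rest on three further claims and three derivative computations. We replace all of these by Lemma~\ref{lem:main}, whose proof is one bound on a geometric sum. The lemma changes a player's offer and her descendants' behaviour in a single step, which handles coalitions. It also separates the depth being funded from the reward being held, which handles elimination.

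\subsection{Related Works}

The model and the four properties are due to Chen and Li \cite{CL}, who take the restriction to connected coalitions from Myerson \cite{My}. We keep their order of elimination and their idea of examining the top member of a coalition. We know of no other proof of their theorem.

The closest earlier work is by Babaioff, Dobzinski, Oren and Zohar \cite{BDOZ}, who prove analogues of properties 3 and 4 for centralized schemes in which players may create fake identities. Two ideas used below come from that paper. One is to improve a strategy one child at a time, with each round creating the competition needed for the next. The other is to prove survival by looking at the first time full propagation is eliminated. Other centralized schemes with a fixed budget are studied in \cite{Shi,Zheng}.

Outside mechanism design, comparing a ratio with a constant to obtain an additive expression is a standard device of fractional programming; see Dinkelbach \cite{Di}. We use the device but need no result from that theory.

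\section{Game Theoretic Model and Preliminaries}
\label{sec:model}

We use the game of \cite{CL}, measuring money in units of the minimum charge $x_{\min}$. The sender, who is not a player, informs the roots of $f$ complete $d$-ary trees, where $f,d\ge3$. Each root is at depth $0$ and holds the integer reward $H>1$.

The \emph{action} of a player holding $x$ is a vector of \emph{offers}, one for each child $j$. She either informs $j$, who then holds the offer $z_j\in[0,x-1]$, or does not, which we write as $z_j=-1$. Informed players are called \emph{aware}. Every step costs at least $1$, so nobody below depth $H$ can be aware, and we let the trees end at depth $H$.

A uniformly random aware player wins. She keeps the reward she holds, and each of her ancestors receives what that ancestor withheld. Suppose that player $i$ holds $x$. Let $\pi$ be the number of aware players outside the subtree rooted at $i$, and let $n_j$ be the number in the subtree rooted at her child $j$. Her utility is
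\begin{equation}\label{eq:u}
u_i=\frac{x+\sum_j(x-z_j)n_j}{\pi+1+\sum_j n_j}.
\end{equation}
An unaware player has utility $0$. The \emph{outcome} of a play is the set of aware players together with the rewards they hold. It determines all utilities.

A \emph{strategy} assigns an action to every reward the player can receive: $H$ for a root, and any $x\in[0,H-h]$ at depth $h\ge1$.\footnote{In \cite{CL}, strategies are defined on all of $[0,\infty)$. Values at rewards that cannot be received affect no utility, so uniqueness can only be meant up to those values.} The \emph{full propagation} (FP) strategy $s_i^*$ offers $\lfloor x\rfloor-1$ to every child. Under the FP profile $\fs^*$, every player at depth $h\le H$ is aware and holds $H-h$. Thus propagation is maximal.

A coalition is \emph{connected} if it induces a connected subgraph of one of the trees. A profile is \emph{connected coalition-proof} if no such coalition has a deviation that helps some member and hurts none. A strategy \emph{dominates} another if it is at least as good against all remaining profiles of the other players, and strictly better against at least one. An \emph{order of elimination} proceeds in rounds, each removing some strategies that are dominated by remaining ones.

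\section{Main Results}

Let $G(k)=1+d+\dots+d^{k-1}$ be the size of the first $k$ levels of a tree, with $G(0)=0$. We call the pair $(z_j,n_j)$ a \emph{branch} of player $i$. Since every step costs at least $1$,
\begin{equation}\label{eq:branch}
0\le n_j\le G(\lfloor z_j\rfloor+1).
\end{equation}
The upper bound is attained if everyone in $j$'s subtree follows FP on rewards up to $z_j$. We call the branch $(k-1,G(k))$ \emph{$k$-full}.

For an integer $k\ge1$, put
\[
\delta=\sum_{l=1}^{k-1}d^{-l}<\frac1{d-1}
\qquad\text{and}\qquad \theta=k-1+\delta,
\]
suppressing the dependence on $k$. We say that $\pi$ is \emph{$k$-large} if
\[
\theta+d\delta G(k)<(1-\delta)\pi .
\]
A sufficient condition is
\begin{equation}\label{eq:large}
(d-2)\pi\ge(d+1)G(k).
\end{equation}
Indeed, $(d-1)\theta<1+(d-1)(k-1)\le G(k)$, so (\ref{eq:large}) gives
\[
(d-1)\bigl(\theta+d\delta G(k)\bigr)<(d+1)G(k)\le(d-2)\pi\le(d-1)(1-\delta)\pi .
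\]
For the boundary case $(d,f)=(3,4)$ we compute exactly. If $d=3$, then $1-2\delta=3^{1-k}$ and $G(k)=3^{k-1}(1+\delta)$. Hence for $\pi=3G(k)$,
\begin{equation}\label{eq:boundary}
\theta+3\delta G(k)-(1-\delta)\pi=\theta-3(1+\delta)=k-4-2\delta .
\end{equation}
This is negative for $k\le4$ and positive for $k\ge5$.

\subsection{Technical Lemma}

\begin{lemma}\label{lem:main}
Let $k\ge1$ be an integer, let $x\ge k$, and let $\pi$ be $k$-large. Take any $d$ branches satisfying (\ref{eq:branch}). If one of them has an offer below $k$ and is not $k$-full, then replacing it by the $k$-full branch strictly increases (\ref{eq:u}).
\end{lemma}

\begin{proof}
Let $W=\pi+1+\sum_j n_j$, and rewrite (\ref{eq:u}) as
\begin{equation}\label{eq:shift}
u_i=x-\theta+\frac QW,
\qquad\text{where}\quad
Q=\theta-(x-\theta)\pi+\sum_j(\theta-z_j)n_j .
\end{equation}
Call $(\theta-z)n$ the \emph{weight} of the branch $(z,n)$. The $k$-full branch has weight $\delta G(k)$, and we claim that no branch weighs more. If $z\ge k$, the weight is at most $0$. Otherwise $l=\lfloor z\rfloor+1\le k$, and by (\ref{eq:branch}) the weight is at most $(k-l+\delta)G(l)$. This proves the claim for $l=k$. For $l<k$ we have $G(l)\le\delta d^l$, and the claim follows from
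\[
(k-l)G(l)\le\delta\,(d^l+\dots+d^{k-1})=\delta G(k)-\delta G(l).
\]

Since $x-\theta\ge1-\delta$, we get $Q\le\theta-(1-\delta)\pi+d\delta G(k)<0$, both before and after the replacement. The replacement decreases neither $Q$ nor $W$. If the old branch $(z,n)$ has $n<G(k)$, then $W$ strictly increases. If $n=G(k)$, then $z\ge k-1$ by (\ref{eq:branch}), and $z\ne k-1$ by assumption, so $Q$ strictly increases. In both cases the negative number $Q/W$ strictly increases. \qed
\end{proof}

\begin{corollary}\label{cor:best}
Fix the strategies outside the subtree of player $i$. Suppose that she holds $x\ge1$ and that $\pi$ is $k$-large for $k=\lfloor x\rfloor$. Over all strategies of $i$ and her descendants, $u_i$ is maximized exactly when all her branches are $k$-full, as happens when they all play FP. The condition on $\pi$ holds whenever the other $f-1$ trees play FP.
\end{corollary}

\begin{proof}
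Every offer is at most $x-1<k$, so Lemma~\ref{lem:main} applies in turn to each branch that is not $k$-full. If the other trees play FP, then $\pi\ge2G(H+1)\ge2dG(k)$, which implies (\ref{eq:large}). \qed
\end{proof}

\subsection{Main Theorems}

\begin{theorem}\label{thm:coalition}
For $f,d\ge3$, a deviation from $\fs^*$ by a connected coalition either leaves the outcome unchanged or strictly hurts the member closest to the sender. In particular, $\fs^*$ is a connected coalition-proof Nash equilibrium.
\end{theorem}

\begin{proof}
Let $r$ be that member, at depth $H-k$. The coalition lies in her subtree, so she still holds $k$ and the other trees play FP. If $k=0$, there is no choice to make. Otherwise, by Corollary~\ref{cor:best}, she is strictly worse off unless all her branches remain $k$-full. If they do, all her descendants are aware. On any path from $r$ down to depth $H$, the $k$ steps then cost at least $1$ each and at most $k$ in total. So each costs exactly $1$, and the outcome is that of $\fs^*$. \qed
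\end{proof}

We turn to elimination. Say that an action of a player at a given reward is eliminated when her last strategy using it is. An order is \emph{almost monotonic} if, for any two eliminated actions $z,z'$ of the same player at the same reward, $\min_jz_j+1\le\min_jz'_j$ implies that $z$ is eliminated no later than $z'$.\footnote{This is our reading of the term in \cite{CL}, whose proof also compares actions reward by reward. The definition printed there has an undefined index and compares whole strategies at the first reward where their least offers differ. Read for whole strategies, it fails for their own order, which is also ours: a strategy whose only departure from FP is to offer $0$ at reward $3$ outlasts one whose only departure is to offer $1/2$ at reward $4$. We make no claim about that reading.}

\begin{theorem}\label{thm:elimination}
For $f,d\ge3$, the profile $\fs^*$ survives every order of elimination. If $(d-2)(f-2)\ge3$, or if $(d,f)=(3,4)$ and $H\le4$, then there is an almost monotonic order that only $\fs^*$ survives.
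\end{theorem}

\begin{proof}
Suppose that some FP strategy is eliminated, and consider the first round in which this happens. Say $t_i$ dominates $s_i^*$. Against some remaining profile $\ft_{-i}$ it is strictly better, so in that profile $i$ holds a reward $x\ge1$ with $t_i(x)\ne s_i^*(x)$. Let her ancestors keep their strategies from $\ft_{-i}$, and let all other players switch to FP, which is still available. Then $i$ still holds $x$, and by Corollary~\ref{cor:best} the strategy $s_i^*$ is strictly better than $t_i$. This is a contradiction.

For the second part, consider the following properties of a strategy, for $k=1,\dots,H$:
\begin{center}
$P_k$:\quad at every reward $x\ge k$, each offer below $k$ equals $k-1$.
\end{center}
FP has all of them. Conversely, $P_k$ forces FP on rewards in $[k,k+1)$, where all offers are below $k$, and at rewards below $1$ there is no choice. So only FP has all of $P_1,\dots,P_H$. In round $k$ we remove the remaining strategies that violate $P_k$. We must show that they are dominated.

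At the start of round $k$, all strategies have $P_1,\dots,P_{k-1}$. This has two consequences in every remaining profile.
\begin{enumerate}
\item[(a)] \emph{An offer of $k-1$ produces a $k$-full branch.} This is because everyone follows FP on rewards below $k$.
\item[(b)] \emph{Every player's $\pi$ is $k$-large.} For $1\le l\le k-1$, a player holding at least $l$ offers each child at least $l-1$, by $P_l$. Descending from the roots, we see that the first $k$ levels of every tree are aware. Hence $\pi\ge(f-1)G(k)$. If $(d-2)(f-2)\ge3$, that is, $(d-2)(f-1)\ge d+1$, this gives (\ref{eq:large}). If $(d,f)=(3,4)$ and $k\le4$, use (\ref{eq:boundary}).
\end{enumerate}

Let a remaining strategy $s_i$ violate $P_k$ at a reward $x_0\ge k$. Obtain $s_i'$ by changing every offer below $k$ to $k-1$, at every reward $x\ge k$. This strategy is feasible and has $P_1,\dots,P_k$. The change does not affect the reward $i$ holds, her $\pi$, or the branches whose offers stay the same. By (a), (b) and Lemma~\ref{lem:main}, applied to one changed branch at a time, $s_i'$ is never worse than $s_i$, and it is strictly better whenever $i$ holds $x_0$.

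Some remaining profile does give her $x_0$. For a root this is automatic. If $i$ is at depth $h\ge1$, let the others play FP, except that her parent, on holding $H-h+1$, offers her $x_0$. This offer is feasible since $x_0\le H-h$, and it violates none of $P_1,\dots,P_k$ since $x_0\ge k$. Thus $s_i'$ dominates $s_i$.

Finally, if an action $z'$ is eliminated in round $k$, then $\min_jz_j'<k$. An action $z$ at the same reward with $\min_jz_j+1\le\min_jz_j'$ has an offer below $k-1$, so it also violates $P_k$. Hence the order is almost monotonic. \qed
\end{proof}

\paragraph{Remark.}
In \cite{CL}, round $k$ is justified by a best-response statement like Corollary~\ref{cor:best}. That statement needs competition of order $G(\lfloor x\rfloor)$, which the early rounds do not provide when $x$ is much larger than $k$. Lemma~\ref{lem:main} needs only competition of order $G(k)$. The argument in \cite{CL} also counts $fG(k)$ competitors, a figure that includes the player's own tree. The next section shows that the difference between $f$ and $f-1$ matters.

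\section{A Class of Exceptional Games}

This section is not needed for the proofs above. It shows that the case omitted from Theorem~\ref{thm:elimination} is a counterexample to the uniqueness claim in \cite[Theorem~2]{CL}.

\begin{theorem}\label{thm:exception}
Let $d=3$, $f=4$ and $H\ge5$. Let $\ft$ be the profile in which every root offers $H-2$ to each child and all other players play FP. Then $\ft\ne\fs^*$ is a Nash equilibrium that survives every order of elimination.
\end{theorem}

\begin{proof}
Under $\ft$, each tree has $G(H)$ aware players. So $\pi\ge3G(H)$ for every player, with equality for the roots. By (\ref{eq:large}), $\pi$ is $k$-large for all $k\le H-1$. Corollary~\ref{cor:best} then shows that no player other than a root gains by deviating.

We claim that $t_r$ is the unique best response of a root $r$. By Lemma~\ref{lem:main} with $k=H-1$, she strictly gains by changing any offer outside $\{H-2,H-1\}$ to $H-2$. It remains to compare actions that use only these two offers, and we do so by (\ref{eq:shift}) with $k=x=H$. The two branches have weights $(1+\delta)G(H-1)$ and $\delta G(H)$, both equal to $\delta(1+\delta)3^{H-1}$. By (\ref{eq:boundary}), all these actions therefore have the same $Q=H-4-2\delta>0$. The best of them is the one with the smallest $W$, which is $t_r$. This proves the claim, so $\ft$ is a Nash equilibrium.

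The FP strategies in $\ft$ survive by the first part of Theorem~\ref{thm:elimination}. If some $t_r$ were eliminated, then $\ft_{-r}$ would still be available at the start of the first such round. But a unique best response to a remaining profile is not dominated. \qed
\end{proof}

For example, let $H=5$. A root who raises none, one, two or all three of her offers from $3$ to the FP value $4$ obtains, respectively,
\[
\frac{245}{484}>\frac{286}{565}>\frac{327}{646}>\frac{368}{727}.
\]

\section{Conclusion and Future Directions}

A single replacement lemma proves the tree theorem of Chen and Li and identifies the one case in its stated range where uniqueness fails.

We have not treated their second result, on networks in which every player has at least three ``good friends'' (in a tree, three children). That statement needs a further hypothesis. Take three trees and $H=2$, give one root $26$ children, and give every other player three. When the others play FP, this root has $\pi=26$. She earns $106/131$ by FP, but $54/53$ by offering $0$ to every child. It would be interesting to find a balance condition on general or random networks under which an analogue of Lemma~\ref{lem:main} holds.

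\end{document}
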